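# Convergence Rates for Control Functionals on Unbounded Domains, and the Choice of Sampling Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control functionals reduce the error of Monte Carlo integration by interpolating the integrand with a Stein kernel, and they require only an unnormalized target density $p$. On compact domains their convergence accelerates with smoothness. Oates, Cockayne, Briol and Girolami left open what happens on unbounded domains. We determine the rate on $\mathbb R^d$ for Matérn kernels and smooth targets satisfying a Poincaré inequality. The samples may come from a Markov chain, and the integrand may grow polynomially, so it need not belong to the reproducing kernel Hilbert space. For Sobolev smoothness $s>d/2$ and sampling density proportional to $p^\gamma$, $0<\gamma\le1$, the root mean square error is of order $n^{-\min\{1/2+s/d,\,1/\gamma\}}$ up to logarithms. No estimator based on the same samples has a better exponent. Sampling from the target therefore gives the exponent one, whatever the smoothness, while sufficient tempering gives the best exponent possible for any design. For integer $s$, the latter rate is attained without logarithmic factors.

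## 1 Introduction

Many quantities in Bayesian statistics and machine learning are integrals $p(f)=\int fp\,dx$ against a density known only up to normalization. When evaluations are expensive, the Monte Carlo rate $n^{-1/2}$ is often too slow. Control functionals [15] fit to $f$ a function whose integral is known through Stein's identity, and apply Monte Carlo to the residual. See [12] for a recent account of such methods.

Oates, Cockayne, Briol and Girolami [14] proved the rate $n^{-1/2-m/d+\varepsilon}$ when the density and the kernel have $m+1$ derivatives and $f$ lies in the reproducing kernel Hilbert space (RKHS) of the method. Their theorem requires a compact domain on which $p$ is bounded below. They note that the extension to unbounded domains "appears challenging at present and remains a goal for future research". There are two obstacles. No finite sample fills $\mathbb R^d$, and for a Gaussian target and a Matérn kernel the RKHS does not even contain $f(x)=x_1$.

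This paper resolves the question for Matérn kernels and targets satisfying a Poincaré inequality. The compact-domain rate does not carry over: with samples from $p$, the exponent is exactly one for every admissible smoothness and dimension. Oversampling the tails raises the exponent to the optimal value $1/2+s/d$.

In section 2 we define the estimators and state the main new results. These are the upper bounds in Theorem 1 and the lower bounds in Theorems 2 and 3. In section 3 we study interpolation with Stein kernels, where the main new results are Proposition 2 and Theorem 4. Section 4 works out an example, and the appendix contains all proofs.

## 2 Control Functionals and Their Convergence

Subsection 2.1 describes the targets, samplers and integrands, and subsection 2.2 defines the estimators. Upper and lower error bounds follow in subsections 2.3 and 2.4.

### 2.1 Set-up

Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $B_R$ be the closed ball of radius $R$ about the origin. The Sobolev space $H^m=H^m(\mathbb R^d)$ carries the inner product
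$$\langle u,v\rangle_m=\int(1+|\xi|^2)^m\,\hat u\,\overline{\hat v}\,d\xi$$
and norm $\|\cdot\|_m$, so that $\|\cdot\|_0$ is the $L^2$-norm. We use the same notation for vector fields. Fix $s>d/2$ and $\kappa\ge0$. Integrands are measured by
$$\|f\|_{s,\kappa}=\|\langle\cdot\rangle^{-\kappa}f\|_s ,$$
and are identified with their continuous versions. Every polynomial has finite norm for large enough $\kappa$.

**Assumption 1 (Target).** The density $p\propto e^{-V}$ on $\mathbb R^d$ satisfies:

- (i) $V$ has continuous derivatives up to order $\lceil s\rceil+2$, each bounded by a polynomial;
- (ii) for some $\Lambda<\infty$, we have $\operatorname{Var}_p(u)\le\Lambda\int|\nabla u|^2p$ for all $u$ in $H^1(p)=\{u\in H^1_{\rm loc}:u,|\nabla u|\in L^2(p)\}$.

*Example 1.* Condition (ii) holds if $V$ is convex, or if $x\cdot\nabla V(x)\ge c|x|$ outside a compact set [3]. Assumption 1 thus covers logistic regression with a Gaussian prior. It also covers multimodal targets such as finite mixtures of nondegenerate Gaussians.

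**Assumption 2 (Sampler).** The sequence $X_1,X_2,\dots$ is a stationary Markov chain with invariant density $q$, and:

- (i) its transition operator $P$ has norm at most $1-\lambda$ on the mean-zero functions in $L^2(q)$, for some $\lambda\in(0,1]$;
- (ii) $\int e^{t|x|}q\,dx<\infty$ for some $t>0$;
- (iii) $q\ge c\,p^\gamma$ for some $c>0$ and $\gamma\in(0,1]$.

*Example 2.* Condition (i) holds for independent samples and for reversible geometrically ergodic chains [16]. Under Assumption 1, the tempered density $q\propto p^\gamma$ satisfies (ii) and (iii), by (A.1) below. The case $\gamma=1$ is sampling from the target.

Throughout, $n\ge3$. The positive constants $c,C$ may change from line to line. They may depend on $p$, the sampler and the fixed parameters, including $d$. They do not depend on $n$, $f$, the design or the radius $R$.

### 2.2 Control Functionals

The Stein operator is
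$$S\phi=\operatorname{div}\phi-\nabla V\cdot\phi,\qquad \phi\in(H^{s+1})^d .$$
Such a field is bounded and has bounded continuous first derivatives. Since $pS\phi=\operatorname{div}(p\phi)$ and $p$ decays exponentially by (A.1), we have $p(S\phi)=0$.

Let $k$ be the reproducing kernel of $H^{s+1}$. This is the Matérn kernel of order $\nu=s+1-d/2$, so our range of $s$ corresponds to all orders $\nu>1$. The Stein kernel is
$$k_0(x,y)=\sum_{i=1}^d\big(\partial_{x_i}-\partial_iV(x)\big)\big(\partial_{y_i}-\partial_iV(y)\big)k(x,y).$$
Fix $\sigma>0$. The RKHS $\mathcal H_+$ of $\sigma^2+k_0$ consists of the functions $a+S\phi$ with $a\in\mathbb R$. The kernel interpolant of $f$ on a finite set $D$ is $f_D=a_D+S\phi_D$, where
$$(a_D,\phi_D)=\operatorname*{arg\,min}\big\{\sigma^{-2}a^2+\|\phi\|_{s+1}^2:\ a+S\phi=f\text{ on }D\big\}.\tag{1}$$
In particular $p(f_D)=a_D$. Other length scales and amplitudes of $k$ reduce to this case by rescaling $x$ and $\sigma$.

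We take $D=\{X_1,\dots,X_n\}$, skip $\ell_n=\lceil(\log n)^2\rceil$ states, and set $Y_i=X_{n+\ell_n+i}$ for $1\le i\le n$. With $w=p/q$, the *control functional estimator* and its *simplified* form are
$$I_n=a_D+\frac{\sum_{i=1}^n w(Y_i)\,(f-f_D)(Y_i)}{\sum_{i=1}^n w(Y_i)},\qquad \tilde I_n=a_D .$$
For independent samples from $p$, $I_n$ is the estimator of [14]. It needs $w$ only up to a constant factor. The simplified estimator uses only the values of $f$ and $\nabla V$ on $D$, and needs no knowledge of $q$.

### 2.3 Upper Bounds on the Error

For an estimator $T$, write $e(T,f)=(\mathbb E|T-p(f)|^2)^{1/2}$.

**Theorem 1 (Convergence on $\mathbb R^d$).** *Suppose Assumptions 1 and 2 hold. Then*
$$e(I_n,f)\le C(\log n)^C\,n^{-\min\{1/2+s/d,\ 1/\gamma\}}\,\|f\|_{s,\kappa},\tag{2}$$
$$e(\tilde I_n,f)\le C(\log n)^C\,n^{-\min\{s/d,\ 1/\gamma\}}\,\|f\|_{s,\kappa}.\tag{3}$$
*If $s$ is an integer, the logarithmic factor can be omitted from (2) when $1/\gamma>1/2+s/d$, and from (3) when $1/\gamma>s/d$.*

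The theorem does not assume that $f\in\mathcal H_+$. The estimators involve no truncation or regularization, and they do not depend on $\kappa$.

*Remark 1 (Other kernels and initial distributions).* The exact Matérn norm is used only to remove the logarithms. Bounds (2) and (3) hold for every base kernel whose RKHS is $H^{s+1}$ with an equivalent norm. Starting the chain from a law with bounded density relative to $q$ changes only the constants. ■

### 2.4 Lower Bounds on the Error

**Theorem 2 (Optimality).** *Suppose Assumptions 1 and 2 hold. Let $T$ be any measurable, possibly randomized, function of $X_1,\dots,X_n,Y_1,\dots,Y_n$ and the values of $f$ at these points. It may use full knowledge of $p$ and $q$.*

- *(i) We have $\sup_{\|f\|_{s,\kappa}\le1}e(T,f)\ge c\,n^{-1/2-s/d}$. This remains true for any $2n$ random points whose law does not depend on $f$.*
- *(ii) If $q\le C\langle x\rangle^Cp^\gamma$, then $\sup_{\|f\|_{s,\kappa}\le1}e(T,f)\ge c(\log n)^{-C}n^{-1/\gamma}$.*
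- *(iii) Under the condition in (ii), there is a single $f\in\mathcal H_+$ with $\limsup_n n^{1/\gamma+\varepsilon}e(I_n,f)=\infty$ for every $\varepsilon>0$.*

For $q\propto p^\gamma$, the minimax exponent is therefore $\min\{1/2+s/d,1/\gamma\}$, and $I_n$ attains it. Since $s>d/2$, this exponent equals one when $q=p$. Part (iii) shows that the rate of [14] fails on $\mathbb R^d$ as soon as $m>d/2$, even for a fixed integrand in the RKHS.

For smooth targets, changing the kernel cannot remove this barrier. It is already present when estimating the mean of a nearly Gaussian distribution.

**Theorem 3 (Barrier for the mean).** *Fix an integer $m\ge2$. Let $\mathcal V$ be the set of smooth $V$ such that all partial derivatives of $V-|x|^2/2$ of order at most $m$ are bounded by $1/(2d)$. Let $T$ be any estimator based on $n$ independent samples from $p\propto e^{-V}$, together with the values of $V$ and all its derivatives at these samples. Then, for $f(x)=x_1$,*
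$$\sup_{V\in\mathcal V}e(T,f)\ge c\,(\log n)^{-(m+d)/2}\,n^{-1}.$$

We close this section by comparing with earlier work. For our kernels, the differentiability order in [14] satisfies $m<s-d/2$, so the exponent obtained there is below $s/d$. Barp et al. [5] obtain the exponent $s/d$ for a Stein kernel method on compact manifolds, using elliptic regularity to identify its RKHS. On $\mathbb R^d$, South et al. [17] prove the rate $n^{-1/2}$ for integrands in the native space of their method. Lam and Zhang [11] obtain faster rates than Monte Carlo under source conditions on the integrand.

Tempering was proposed for kernel quadrature by Briol et al. [6]. Rate-optimal sampling in that setting, including unbounded targets, is studied by Bandoni, Robert and Stoehr [4]. Ordinary kernel quadrature requires integrals of the kernel against the normalized target, which control functionals avoid. For Stein importance sampling, Wang et al. [18] propose $q\propto p\,k_0(x,x)^{1/2}$. For our kernels this differs from $p$ by a polynomial factor, so the exponent of $I_n$ remains one. The exponent in Theorem 2(i) and its proof go back to Bakhvalov [2].

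We do not determine the powers of the logarithms where they remain. Targets with polynomial tails and the dependence of the constants on $d$ are also outside our scope.

## 3 Interpolation with Stein Kernels

Theorem 1 rests on a weighted error bound for $f_D$. Subsection 3.1 deals with integrands outside $\mathcal H_+$, subsection 3.2 gives local estimates, and subsection 3.3 combines the two. Assumption 1 is in force throughout.

### 3.1 Solving the Stein Equation on Large Balls

Although $f$ need not lie in $\mathcal H_+$, it agrees on each ball with an element of moderate norm.

**Proposition 1.** *Let $R\ge2$.*

- *(i) For every $r\in H^s$ there is $\phi$ with $p(r)+S\phi=r$ on $B_R$ and $|p(r)|+\|\phi\|_{s+1}\le CR^C\|r\|_s$.*
- *(ii) There is $K\ge\kappa$, independent of $R$, such that for every finite $D\subset B_R$,*
$$|a_D|+\|\phi_D\|_{s+1}+\|f_D\|_{s,K}\le CR^C\|f\|_{s,\kappa}.$$

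A direct conversion from $L^2(p)$ to an unweighted norm would cost the exponentially large factor $(\min_{B_R}p)^{-1/2}$. The polynomial factor here is harmless, because the samples lie in a ball of radius of order $\log n$.

### 3.2 Local Error Estimates

For an integer $j\geq 0$, let $\nabla^ju$ be the tensor of all derivatives of order $j$. A polyharmonic spline with nodes $D$ is orthogonal, in the form $\int\nabla^su\cdot\nabla^sv$, to every function vanishing on $D$. The Stein interpolant has the same property up to a term of lower order.

**Proposition 2.** *Let $s$ be an integer, $R\ge2$, and $D\subset B_R$ finite. Let $\zeta\in C^{s+1}$ be supported in $B_R$. Then, for every $G\in H^s$ vanishing on $D$,*
$$\Big|\int\nabla^s(\zeta f_D)\cdot\nabla^sG\Big|\le CR^C\,\|\zeta\|_{C^{s+1}}\,\|f\|_{s,\kappa}\,\|G\|_{s-1}.$$

The next result turns approximate orthogonality into an error bound.

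**Proposition 3.** *Let $v\in H^s$ vanish on a closed set $Z$. Let $h:\mathbb R^d\to[h_-,h_+]\subset(0,\infty)$ satisfy $\operatorname{dist}(x,Z)\le h(x)$ for all $x$. There are $C$ and $\delta\in(0,1)$, depending only on $s$ and $d$, with the following properties.*

- *(i) $\|v\|_0\le Ch_+^s\|v\|_s$.*
- *(ii) Suppose $s$ is an integer and $h$ is $\delta$-Lipschitz. Suppose $F\in H^s$ satisfies $|\int\nabla^s(F-v)\cdot\nabla^sG|\le A\|G\|_{s-1}$ for all $G\in H^s$ vanishing on $Z$. Then*
$$\|v\|_0\le C\|h^s\nabla^sF\|_0+CA\,(h_+^{s+1}+h_+^{2s}).$$

Part (i) is a standard inequality for functions with scattered zeros; see [13]. In part (ii), the largest gap $h_+$ enters only with an extra power, which absorbs all logarithmic losses. Related energy arguments for kernel interpolants appear in [8]. Local spacings were used in [10] to remove logarithms for independent samples on bounded domains, with a different algorithm.

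### 3.3 Error Bounds in Weighted Spaces

**Theorem 4 (Weighted interpolation error).** *Suppose Assumptions 1 and 2 hold, and let $D=\{X_1,\dots,X_n\}$. For all $\beta>0$ and $m\ge0$,*
$$\mathbb E\int(f-f_D)^2\,\langle x\rangle^m p^\beta\,dx\le C(\log n)^C\,n^{-\min\{2s/d,\ \beta/\gamma\}}\,\|f\|_{s,\kappa}^2 .$$
*If $s$ is an integer and $\beta/\gamma>2s/d$, the logarithmic factor can be omitted.*

The proof splits the domain into pieces, multiplies the local weight by a power of the local fill distance, and bounds the region of low density separately. Helin, Stuart, Teckentrup and Zygalakis [9, section 3.5] use this decomposition for Gaussian process regression on bounded domains. Our pieces are smoothly cut-off level bands of $V$, which avoids any cone condition on their shape.

## 4 An Illustrative Example

Let $p=\mathcal N(0,I)$ and $q=\mathcal N(0,\tau^2I)$ with $\tau\ge1$, so that $\gamma=\tau^{-2}$. By Theorems 1 and 2, the worst-case exponent of $I_n$ is
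$$\min\{\tau^2,\ 1/2+s/d\}.$$
For the Matérn-$5/2$ kernel in dimension one, $s=2$. The exponent is then $1$ for $\tau^2=1$ and $2$ for $\tau^2=2$. For every $\tau^2>5/2$, the worst-case error is of exact order $n^{-5/2}$. The upper bounds apply to every polynomial integrand. No nonconstant polynomial belongs to $\mathcal H_+$, since all its elements are $o(|x|)$ at infinity.

## Appendix: Proofs of Results

**Preliminaries.** For $\rho\ge2$, let $\chi_\rho$ be a smooth function equal to one on $B_\rho$ and supported in $B_{\rho+1}$, with derivatives bounded uniformly in $\rho$. We use freely that multiplication by $\zeta$ has norm at most $C\|\zeta\|_{C^j}$ on $H^m$ when $j\ge|m|$ is an integer.

A Poincaré inequality implies $\int_{|x|>t}p\le Ce^{-ct}$ [7]. By Assumption 1(i), $V$ varies by at most one on the ball of radius $c\langle x\rangle^{-C}$ about $x$. Comparing the mass of this ball with the tail bound gives the first inequality in
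$$c|x|-C\le V(x)\le C\langle x\rangle^C ,\tag{A.1}$$
and the second follows from Assumption 1(i). Except in the proof of Theorem 3, we normalize $\min V=0$.

We also need a standard hitting estimate, of the type introduced in [1]. For measurable $u:\mathbb R^d\to[0,1]$,
$$\mathbb E\prod_{i=1}^nu(X_i)\le\exp\Big(-\lambda(n-1)\int(1-u)q\Big).\tag{A.2}$$
To prove it, let $M$ be multiplication by $\sqrt u$, and let $\Pi$ be the projection onto constants in $L^2(q)$. The left side equals $\langle\sqrt u,(MPM)^{n-1}\sqrt u\rangle_{L^2(q)}$. Since $P$ preserves constants and their orthogonal complement, $\|P-\lambda\Pi\|\le1-\lambda$. Also $\|M\Pi M\|=\int uq$. Hence $\|MPM\|\le1-\lambda\int(1-u)q$, which gives (A.2).

**Proof of Proposition 1.**

*Step 1: a weak solution.* Put $\tilde r=r-p(r)$, which we may assume is nonzero. By Sobolev embedding, $|p(r)|+\|\tilde r\|_{L^\infty}\le C\|r\|_s$. The Poincaré inequality and the Riesz theorem give $u\in H^1(p)$ with
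$$\int\nabla u\cdot\nabla v\;p=-\int\tilde r\,v\,p\qquad\text{for all }v\in H^1(p).$$
Thus $\Delta u-\nabla V\cdot\nabla u=\tilde r$ in distributions. Add a constant so that zero is a median of $u$ under $p$.

*Step 2: an unweighted bound.* For $t\ge0$ let $v=(u-t)_+$ and $\Phi(t)=\int vp$, and put $b=2\Lambda\|\tilde r\|_{L^\infty}$. The set $\{u>t\}$ has $p$-mass $\pi(t)\le1/2$, and $\Phi(t)^2\le\pi(t)\int v^2p$. Therefore
$$\int v^2p\le2\operatorname{Var}_p(v)\le2\Lambda\int\nabla u\cdot\nabla v\;p\le b\,\Phi(t).$$
It follows that $\Phi\le b\pi$. Since $\Phi'=-\pi$ almost everywhere, $\Phi(t)\le be^{-t/b}$, and so $\int(u-t)_+^2p\le b^2e^{-t/b}$.

Choose $t=b\max\{0,\max_{B_\rho}\log(1/p)\}$. Then $\int_{B_\rho}(u-t)_+^2dx\le b^2$, and $t\le Cb\rho^C$ by (A.1). The same argument applies to $-u$. Hence
$$\|u\|_{L^2(B_\rho)}\le C\rho^C\|r\|_s\qquad(\rho\ge2).$$

*Step 3: regularity.* We have
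$$(1-\Delta)(\chi_\rho u)=\chi_\rho(u-\tilde r-\nabla V\cdot\nabla u)-2\nabla\chi_\rho\cdot\nabla u-u\Delta\chi_\rho .$$
On the right, $u$ may be replaced by $\chi_{\rho+1}u$. For $-1\le m\le s$ this gives
$$\|\chi_\rho u\|_{m+2}\le C\rho^C\big(\|\chi_{\rho+1}u\|_{m+1}+\|r\|_s\big).$$
Starting from Step 2, apply this with $m=-1,0,\dots,\lfloor s\rfloor$ and finally with $m=s$. The field $\phi=\nabla(\chi_Ru)$ satisfies the bound in (i). The equation holds almost everywhere on $B_R$, and hence everywhere on $B_R$ by continuity.

*Step 4: the interpolant.* Part (i), applied to $r=\chi_Rf$, gives a pair that is admissible in (1). Minimality then bounds $|a_D|+\|\phi_D\|_{s+1}$. For large $K$, Assumption 1(i) gives
$$\|a+S\phi\|_{s,K}\le C(|a|+\|\phi\|_{s+1}),\tag{A.3}$$
which completes (ii). ∎

**Proof of Proposition 2.** Assume $\|f\|_{s,\kappa}\le1$.

*Step 1: an admissible variation.* Suppose first that $G$ is supported in $B_R$. Set $z=(1-\Delta)^{-1}G$ and $\psi_1=-\nabla z\in(H^{s+1})^d$. Then
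$$S\psi_1=G-(z-\nabla V\cdot\nabla z).$$
Since $\|z\|_{s+1}=\|G\|_{s-1}$, the function $r=\chi_R(z-\nabla V\cdot\nabla z)$ satisfies $\|r\|_s\le CR^C\|G\|_{s-1}$. Proposition 1(i) gives $(a,\psi_2)$ with $a+S\psi_2=r$ on $B_R$ and
$$|a|+\|\psi_2\|_{s+1}\le CR^C\|G\|_{s-1}.$$
Now $a+S(\psi_1+\psi_2)$ equals $G$ on $B_R$, so it vanishes on $D$. The first-order condition for (1) yields
$$\sigma^{-2}a_Da+\langle\phi_D,\psi_1+\psi_2\rangle_{s+1}=0 .$$

*Step 2: the leading term.* We have
$$\langle\phi_D,\psi_1\rangle_{s+1}=\langle\operatorname{div}\phi_D,z\rangle_{s+1}=\langle\operatorname{div}\phi_D,G\rangle_s.$$
By Step 1 and Proposition 1(ii), this is at most $CR^C\|G\|_{s-1}$ in absolute value. The same bound holds for $\int\nabla^s\operatorname{div}\phi_D\cdot\nabla^sG$, because
$$0\le(1+|\xi|^2)^s-|\xi|^{2s}\le C(1+|\xi|^2)^{s-1}.$$
On $B_R$ we have $f_D=a_D+\operatorname{div}\phi_D-u$, where $u=\chi_R\nabla V\cdot\phi_D$ satisfies $\|u\|_{s+1}\le CR^C$. Since $|\int\nabla^su\cdot\nabla^sG|\le\|u\|_{s+1}\|G\|_{s-1}$, we obtain
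$$\Big|\int\nabla^sf_D\cdot\nabla^sG\Big|\le CR^C\|G\|_{s-1}.\tag{A.4}$$

*Step 3: the cutoff.* For general $G$, apply (A.4) to $\zeta G$. Both $\int\nabla^sf_D\cdot\nabla^s(\zeta G)$ and $\int\nabla^s(\zeta f_D)\cdot\nabla^sG$ differ from $\int\zeta\,\nabla^sf_D\cdot\nabla^sG$ by at most
$$C\|\zeta\|_{C^{s+1}}\|f_D\|_{H^s(B_R)}\|G\|_{s-1}.$$
For the first integral this is Leibniz' rule. For the second, each remainder term has at most $s-1$ derivatives on $f_D$, and we integrate by parts once to remove a derivative from $G$. Proposition 1(ii) finishes the proof. ∎

**Proof of Proposition 3.**

*Step 1: part (i).* We prove the stronger bound with $\||\xi|^s\hat v\|_0$ in place of $\|v\|_s$. By scaling, assume $h_+=1$. Write $v=v_1+v_2$, where $\hat v_1$ is the restriction of $\hat v$ to $|\xi|\le\epsilon<1$. Tile $\mathbb R^d$ by closed cubes $Q$ of side two. Each contains a zero of $v$, so
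$$\sup_Q|v|\le C\sup_Q|\nabla v_1|+2\sup_Q|v_2|.$$
Sobolev embedding on each cube gives $\sum_Q\sup_Q|u|^2\le C\|u\|_s^2$ for all $u\in H^s$. Hence
$$\|v\|_0\le C\epsilon\|v\|_0+C\epsilon^{-s}\||\xi|^s\hat v\|_0,$$
and a small $\epsilon$ proves (i). From now on $s$ is an integer.

*Step 2: a weighted inequality for functions with zeros.* There is $\epsilon_0\le1/4$ with the following property. If $u\in H^s(B_1)$ has a zero within distance $\epsilon_0$ of each point of $B_{1/2}$, then
$$\|u\|_{H^s(B_1)}\le C\|\nabla^su\|_{L^2(B_1)}.\tag{A.5}$$
Indeed, the Bramble–Hilbert lemma gives a polynomial $\mathsf p$ of degree less than $s$ with $\|u-\mathsf p\|_{H^s(B_1)}\le C\|\nabla^su\|_{L^2(B_1)}$. By Sobolev embedding, $|\mathsf p|$ obeys the same bound at the zeros of $u$. Thus
$$\sup_{B_{1/2}}|\mathsf p|\le C\|\nabla^su\|_{L^2(B_1)}+\epsilon_0\sup_{B_1}|\nabla\mathsf p|.$$
For small $\epsilon_0$, equivalence of norms on polynomials absorbs the last term and proves (A.5).

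Put $L=2/\epsilon_0$ and require $\delta\le1/(2L)$. The constants below are independent of $\delta$. On the ball $B(x,Lh(x))$ we have $h(x)/2\le h\le3h(x)/2$, so (A.5) applies after scaling. For $0\le j\le s$ it gives
$$\int_{B(x,Lh(x))}h^{2j}|\nabla^jv|^2\le C\int_{B(x,Lh(x))}h^{2s}|\nabla^sv|^2 .$$
Multiply by $h(x)^{-d}$ and integrate in $x$. For each $y$, the set $\{x:|x-y|<Lh(x)\}$ lies between the balls about $y$ of radii $Lh(y)/2$ and $2Lh(y)$, and $h(x)$ is comparable to $h(y)$ on it. Fubini's theorem therefore yields
$$\|h^j\nabla^jv\|_0\le C\mathcal E\quad(0\le j\le s),\qquad\text{where }\mathcal E=\|h^s\nabla^sv\|_0 .\tag{A.6}$$

*Step 3: a smooth weight.* Take a maximal family of disjoint balls $B(x_i,h(x_i)/4)$. Because $h$ is $\delta$-Lipschitz, the balls $B(x_i,h(x_i))$ cover $\mathbb R^d$ and their doubles have bounded overlap. Choose a smooth partition of unity $(\eta_i)$ subordinate to the doubles, with $|\nabla^j\eta_i|\le Ch^{-j}$. Set $W=\sum_ih(x_i)^{2s}\eta_i$. For $j\ge1$,
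$$\nabla^jW(x)=\sum_i\big(h(x_i)^{2s}-h(x)^{2s}\big)\nabla^j\eta_i(x).$$
Consequently $ch^{2s}\le W\le Ch^{2s}$, and $|\nabla^jW|\le C\delta h^{2s-j}$ for $1\le j\le s$.

*Step 4: the energy estimate.* The function $G=Wv$ lies in $H^s$ and vanishes on $Z$. Leibniz' rule and (A.6) give
$$\|h^{-s}(\nabla^sG-W\nabla^sv)\|_0\le C\delta\,\mathcal E,\qquad \|\nabla^jG\|_0\le Ch_+^{2s-j}\,\mathcal E\quad(0\le j<s).$$
The hypothesis on $F-v$ now implies
$$(c-C\delta)\,\mathcal E^2\le\int\nabla^sv\cdot\nabla^sG\le C\mathcal E\Big(\|h^s\nabla^sF\|_0+A(h_+^{s+1}+h_+^{2s})\Big).$$
Fix $\delta$ small enough that $c-C\delta\ge c/2$. Then (A.6) with $j=0$ proves (ii). ∎

**Proof of Theorem 4.** Assume $\|f\|_{s,\kappa}\le1$, and put $g=f-f_D$.

*Step 1: level bands.* Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to one on $[0,1]$ and supported in $[-1,2]$. For integers $j\ge0$ define
$$U_j=\{j\le V<j+1\},\qquad\zeta_j=\theta(V-j),\qquad O_j=\{\zeta_j\ne0\},\qquad n_j=ne^{-\gamma j}.$$
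By (A.1), $O_j\subset B_{C(j+1)}$, and hence $\|\zeta_j\|_{C^{\lceil s\rceil+1}}\le C(j+1)^C$. On $O_j$ we have $q\ge ce^{-\gamma j}$. On $U_j$ we have $\zeta_j=1$ and $\langle x\rangle^mp^\beta\le C(j+1)^me^{-\beta j}$.

Let $J=\lfloor\gamma^{-1}\log n\rfloor$, so that $n_j\ge1$ for $j\le J$. Set $R=C\log n+\max_{i\le n}|X_i|$, with $C$ large enough that $R\ge2$ and $O_j\subset B_R$ for all $j\le J$. By Assumption 2(ii) and a union bound, every fixed moment of $R$ is at most $C(\log n)^C$. Proposition 1 gives
$$\|g\|_{s,K}\le CR^C.\tag{A.7}$$
The bands with $j>J$ therefore contribute at most
$$C(\log n)^C\sum_{j>J}(j+1)^Ce^{-\beta j}\le C(\log n)^Cn^{-\beta/\gamma}.\tag{A.8}$$

*Step 2: local spacings.* Fix $j\le J$. The function $\zeta_jg$ vanishes on the closed set $Z_j=D\cup O_j^c$. With $\delta$ from Proposition 3, define
$$h_j(x)=\max\Big\{n_j^{-1/d},\ \sup_y\big(\operatorname{dist}(y,Z_j)-\delta|x-y|\big)\Big\}.$$
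This function is bounded, $\delta$-Lipschitz and at least $\operatorname{dist}(x,Z_j)$.

A fixed open ball of radius $t$ can miss $Z_j$ only if it lies in $O_j$ and contains no design point. By (A.2), this has probability at most $\exp(-cn_jt^d)$.

Suppose $h_j(x)>t\ge n_j^{-1/d}$. Then there are $y$ and an integer $l\ge0$ such that
$$2^lt<\operatorname{dist}(y,Z_j)\le2^{l+1}t,\qquad|x-y|\le2^{l+1}t/\delta .$$
Fix a $2^{l-1}t$-net of $B(x,2^{l+1}t/\delta)$ with at most $C$ points. The open ball of radius $2^{l-1}t$ about some net point misses $Z_j$. Summing over $l$ gives
$$\mathbb P(h_j(x)>t)\le C\sum_{l\ge0}\exp(-cn_j2^{ld}t^d)\le C\exp(-cn_jt^d).\tag{A.9}$$
In particular $\mathbb E\,h_j(x)^{2s}\le Cn_j^{-2s/d}$, uniformly in $x$.

Now let $h_j^+=\sup_xh_j(x)$. The distance to $Z_j$ vanishes outside $O_j$, so $h_j^+$ is at most twice the maximum of $h_j$ over an $n_j^{-1/d}$-net of $O_j$. Such a net needs at most $C(j+1)^dn_j$ points. By (A.9) and a union bound, for each fixed $\alpha>0$,
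$$\mathbb E\,(h_j^+)^\alpha\le C(\log n)^Cn_j^{-\alpha/d}.\tag{A.10}$$

*Step 3: general $s$.* Proposition 3(i), (A.7), (A.10) and the Cauchy–Schwarz inequality give
$$\mathbb E\|\zeta_jg\|_0^2\le C(\log n)^Cn_j^{-2s/d}\qquad(j\le J).$$
For any $\alpha>0$, the logarithm of $e^{-\beta j}n_j^{-\alpha}$ is affine in $j$. Evaluating it at $0$ and at $\gamma^{-1}\log n$ shows that
$$e^{-\beta j}n_j^{-\alpha}\le n^{-\min\{\alpha,\beta/\gamma\}}\qquad(0\le j\le J).\tag{A.11}$$
Summing over $j\le J$ and adding (A.8) proves the first claim.

*Step 4: integer $s$.* By Proposition 2, we may apply Proposition 3(ii) with $v=\zeta_jg$, $F=\zeta_jf$, $h=h_j$ and $A=CR^C$. The function $F$ is deterministic, so
$$\mathbb E\|h_j^s\nabla^sF\|_0^2=\int\mathbb E\big[h_j(x)^{2s}\big]\,|\nabla^sF|^2dx\le C(j+1)^Cn_j^{-2s/d}.$$
Using (A.10), $2s\ge s+1$ and $n_j\ge1$ for the remaining term, we find
$$\mathbb E\|\zeta_jg\|_0^2\le C(j+1)^Cn_j^{-2s/d}+C(\log n)^Cn_j^{-2(s+1)/d}.$$
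By (A.8) and (A.11), the total weighted error is at most
$$Cn^{-2s/d}\sum_{j\ge0}(j+1)^Ce^{-(\beta-2\gamma s/d)j}+C(\log n)^Cn^{-\min\{2(s+1)/d,\ \beta/\gamma\}}.$$
If $\beta/\gamma>2s/d$, the series converges and the second term is $O(n^{-2s/d})$. ∎

**Proof of Theorem 1.** Assume $\|f\|_{s,\kappa}\le1$, and keep $g$ and $R$ from the preceding proof.

*Step 1: the simplified estimator.* We have $p(f)-\tilde I_n=p(g)$. By Cauchy–Schwarz, $p(g)^2\le C\int g^2\langle x\rangle^{d+1}p^2$. Theorem 4 with $\beta=2$ proves the claims for $\tilde I_n$.

*Step 2: the denominator.* Note that $0<w\le C$, since $q\ge cp^\gamma$, $\gamma\le1$ and $p$ is bounded. Write $I_n-p(f)=N/\bar w$, where
$$N=\frac1n\sum_{i=1}^nw(Y_i)\big(g(Y_i)-p(g)\big),\qquad\bar w=\frac1n\sum_{i=1}^nw(Y_i).$$
Markov's inequality and (A.2) with $u=e^{-w}$ give $\mathbb P(\bar w<c_0)\le e^{-cn}$ for a small $c_0>0$. In all cases, (A.7) and Sobolev embedding give
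$$|I_n-p(f)|\le|p(g)|+\max_i|g(Y_i)|\le CR^C\max_i\langle Y_i\rangle^K .$$
The right side has fourth moment at most $C(\log n)^C$. Hence
$$e(I_n,f)^2\le C\,\mathbb EN^2+Ce^{-cn}.$$

*Step 3: separating the two blocks.* Work in the separable Hilbert space with norm $\|\cdot\|_{s,K}$. Let $\Xi$ represent the functional
$$u\mapsto\frac1n\sum_{i=1}^nw(Y_i)\big(u(Y_i)-p(u)\big).$$
Then $\mathbb E\|\Xi\|_{s,K}^4\le C$. In an orthonormal basis, $N^2=\sum_{i,l}g_ig_l\,\Xi_i\Xi_l$.

By the Markov property and Assumption 2(i), a square-integrable function of $(X_1,\dots,X_n)$ and one of $(Y_1,\dots,Y_n)$ have correlation at most $(1-\lambda)^{\ell_n}$ in absolute value. Apply this to each term and sum using Cauchy–Schwarz. Replacing $(Y_i)$ by a copy of that block independent of $D$ then changes $\mathbb EN^2$ by at most
$$(1-\lambda)^{\ell_n}\big(\mathbb E\|g\|_{s,K}^4\;\mathbb E\|\Xi\|_{s,K}^4\big)^{1/2}.$$
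This decays faster than every power of $n$.

*Step 4: the variance.* With independent blocks, condition on $D$. The function $w\,(g-p(g))$ has mean zero under $q$. Summing its geometrically decaying autocovariances gives
$$\mathbb E[N^2\mid D]\le\frac2{\lambda n}\int\big(g-p(g)\big)^2\frac{p^2}q\le\frac Cn\int g^2p^{2-\gamma}.$$
The last step uses $p(g)^2\le\int g^2p^2/q$, $\int p^2/q\le C$ and $q\ge cp^\gamma$. Now apply Theorem 4 with $\beta=2-\gamma$. Since $1+\beta/\gamma=2/\gamma$, this proves (2). The condition $\beta/\gamma>2s/d$ is equivalent to $1/\gamma>1/2+s/d$, which gives the claim about the logarithm. ∎

**Proof of Theorem 2.** Fix a smooth, nonnegative, nonzero function $\eta$ supported in $B_{1/4}$.

*Step 1: part (i).* Let $M$ be the least positive integer with $M^d\ge4n$. Divide $[0,1]^d$ into $M^d$ equal cubes with centres $z_i$. With independent uniform signs $\epsilon_i$, set
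$$f(x)=cM^{-s}\sum_i\epsilon_i\,\eta\big(M(x-z_i)\big).$$
The supports are disjoint, so $\|f\|_j\le CcM^{j-s}$ for $j=0$ and $j=\lceil s\rceil$. Interpolating between these bounds gives $\|f\|_{s,\kappa}\le1$ for small $c$.

At least $M^d/2$ of the supports contain no sample point, and their signs remain independent and uniform given the data. Each bump has $p$-integral at least $cM^{-s-d}$ in absolute value. The conditional variance of $p(f)$ is therefore at least $cM^{-2s-d}$, which proves (i).

*Step 2: part (ii).* By (A.1) and continuity, there is $z$ with $V(z)=\gamma^{-1}\log n$ and $|z|\le C\log n$. Take $\rho=c(\log n)^{-C}\le1$, with $c$ small and $C$ large. Then $V$ varies by at most one on $B(z,\rho)$, and this ball has $q$-mass at most $1/(8n)$. The function
$$b_n(x)=c\rho^{\lceil s\rceil}\eta\big((x-z)/\rho\big)$$
has $\|b_n\|_s\le1$ and $\|b_n\|_{s,\kappa}\le1$ for small $c$, while $p(b_n)\ge c(\log n)^{-C}n^{-1/\gamma}$. With probability at least $3/4$, none of the $2n$ points lies in the ball. On this event $b_n$ and $-b_n$ produce identical data. Thus
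$$e(T,b_n)^2+e(T,-b_n)^2\ge\tfrac32\,p(b_n)^2,$$
which proves (ii).

*Step 3: part (iii).* Choose a deterministic $R=C\log n$ such that all $2n$ points lie in $B_R$ with probability at least $3/4$. Proposition 1(i) gives $f_n=p(b_n)+S\phi\in\mathcal H_+$ that equals $b_n$ on $B_R$. Its norm is at most $C(\log n)^C$, and $p(f_n)=p(b_n)$. With probability at least $1/2$, $f_n$ vanishes at all sample points, and then $I_n=0$.

The linear maps $f\mapsto I_n-p(f)$ from $\mathcal H_+$ to $L^2(\mathbb P)$ are bounded, by (A.3) and Theorem 1. We have just shown that their norms are at least $c(\log n)^{-C}n^{-1/\gamma}$. After multiplication by $n^{1/\gamma}\exp(\sqrt{\log n})$, these norms tend to infinity. The uniform boundedness principle gives the required $f$. ∎

**Proof of Theorem 3.** Put $V_0=|x|^2/2$, $z=(\sqrt{2\log n},0,\dots,0)$ and $\rho=c(\log n)^{-1/2}$. With $\eta$ as above, let
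$$V_1(x)=V_0(x)+c\rho^m\eta\big((x-z)/\rho\big),$$
and let $p_0,p_1$ be the corresponding densities. For small $c$, both potentials lie in $\mathcal V$. Moreover, on $B=B(z,\rho)$ we have $x_1\ge1$ and $|V_0-\log n|\le1$, and $B$ has $p_0$-mass at most $1/(2n)$.

The mean of $x_1$ under $p_0$ is zero. Its mean $\mu$ under $p_1$ satisfies
$$|\mu|=\frac{\int_Bx_1(e^{-V_0}-e^{-V_1})\,dx}{\int e^{-V_1}dx}\ge c\,\rho^{m+d}n^{-1}.$$
Outside $B$ the two potentials agree, together with all their derivatives, and $p_1\ge p_0$. The event that no sample lies in $B$ has probability at least $1/2$ under $p_0$. Integrating $T^2+(T-\mu)^2\ge\mu^2/2$ over this event shows that the two mean square errors sum to at least $\mu^2/4$. ∎
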